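# DUPUIS' LEMMA, PSEUDO-MONOTONICITY AND STABILITY. A DIRECT PROOF IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Dupuis' representation lemma for closed convex sets in a real Hilbert space, together with the Isac–Cojocaru stability theorem for pseudo-monotone variational inequalities (and for strict equilibria of quasi-monotone ones). The proof uses no tangent cone, no Moreau decomposition and no weak compactness. We also derive their Transitivity Principle for condensing fields from a single fixed point.

**AMS Subject Classification:** 47J20, 34G25, 90C33.

## 1. INTRODUCTION

An equilibrium under convex constraints is usually described by a variational inequality. To ask whether it is stable one needs an evolution law, and this is supplied by the *local projected dynamical system* [13].

Isac and Cojocaru [9] study this question in an arbitrary Hilbert space. They do not label one statement as the main theorem. We give that name to the result to which their paper leads, which has two parts.

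**(I). Representation** [9, Theorem 19]. At a point of a closed convex set, the derivative of the projection in a direction $v$ is either $v$, or $v$ minus its component along the unit normal best aligned with $v$. In $R^n$ this is due to Dupuis [6].

**(II). Stability** [9, Theorems 22, 23, 25, 26]. For a pseudo-monotone mapping, the distance to an equilibrium does not increase along viable solutions, strong or weak. The same holds for a quasi-monotone mapping if the equilibrium is strict.

The proof of (I), said to need several technical intermediate results, is postponed in [9]. So is the proof of the chain rule needed for weak solutions in (II). The authors return to the representation theorem in [10], which we have not been able to consult.

The shortest derivation of (I) known to us begins with three results:

- Zarantonello's theorem that the derivative is the projection onto the tangent cone ([18], see also [8]);
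- the polarity of the tangent and normal cones [1];
- Moreau's decomposition [12].

These remain the usual tools for projected systems; see [4] and, for a recent use of Moreau's theorem, [17]. We replace all three by one limit. The rescaled projection errors form a Cauchy family, and their limit is the required normal vector. Only the inequality characterizing the projection, and the completeness of the space, are used.

Parts (I) and (II) are proved in Section 5, which can be read directly after Section 3. Section 4 treats the principal existence theorems of [9]. Section 6 credits the devices we use and says which steps we have not improved.

## 2. PRELIMINARIES

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space and $D\subset H$ is non-empty, closed and convex. The *normal cone* at $x\in D$ is
$$N_D(x)=\{n\in H\mid \langle n,y-x\rangle\le 0\text{ for all }y\in D\}.$$
The nearest-point projection onto $D$ is written $P_D$.

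**PROPOSITION 1.** *We have $p=P_D(w)$ if and only if $p\in D$ and $w-p\in N_D(p)$. The mapping $P_D$ is non-expansive.*

This is the classical projection theorem [1].

If $K$ is a closed convex cone with dual cone $K^*$, and $x\in K$, then testing with $y=0$, $y=2x$ and $y\in x+K$ gives
$$N_K(x)=\{-u\mid u\in K^*,\ \langle u,x\rangle=0\}.\tag{1}$$
In particular $N_K(\mu x)=N_K(x)$ for $\mu>0$.

## 3. VARIATIONAL INEQUALITIES AND PSEUDO-MONOTONE OPERATORS

Let $f:D\to H$. A point $z\in D$ solves $VI(f,D)$ if $\langle f(z),x-z\rangle\ge0$ for all $x\in D$, that is, if $-f(z)\in N_D(z)$. The solution is *strict* if the inequality is strict for $x\ne z$. By (1), $VI(f,K)$ is the complementarity problem $NCP(f,K)$: find $z\in K$ with $f(z)\in K^*$ and $\langle f(z),z\rangle=0$.

**DEFINITION 1.** *The mapping $f$ is pseudo-monotone if, for $x,z\in D$,*
$$\langle f(z),x-z\rangle\ge0\implies\langle f(x),x-z\rangle\ge0.$$
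*It is quasi-monotone if this implication holds whenever the first inequality is strict.*

Strongly pseudo-monotone mappings are pseudo-monotone, so they need no separate treatment.

**LEMMA 2.** *Let $x,z\in D$ satisfy $\langle f(x),x-z\rangle\ge0$. Then $\langle u,x-z\rangle\le0$ for every $u\in-f(x)-N_D(x)$.*

*Proof.* If $u=-f(x)-n$ with $n\in N_D(x)$, then
$$\langle u,x-z\rangle=-\langle f(x),x-z\rangle+\langle n,z-x\rangle\le0.\qquad\square$$

## 4. SOLVABILITY ON UNBOUNDED SETS

Let $\alpha$ be the Kuratowski measure of non-compactness. A mapping is *$\alpha$-condensing* if it is continuous, bounded on bounded sets, and strictly decreases $\alpha(A)$ for every bounded $A$ with $\alpha(A)>0$. Completely continuous mappings and $k$-set contractions with $k<1$ are examples.

We quote two classical fixed point theorems. They are used only in this section.

**THEOREM 3.** *Let $C\subset H$ be non-empty, closed, bounded and convex.*

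(a) [Sadovskii, 15] *Every $\alpha$-condensing mapping $C\to C$ has a fixed point.*

(b) [Eilenberg–Montgomery, 7] *If $C$ is compact, every upper semicontinuous set-valued mapping $C\to C$ with non-empty compact contractible values has a fixed point.*

**THEOREM 4.** *Let $T:H\to H$ be either*

(a) *single-valued and $\alpha$-condensing, or*

(b) *set-valued and upper semicontinuous, with non-empty compact contractible values, and with $T(A)$ relatively compact for bounded $A$.*

*For every $r>0$ there exist $x\in H$, $y\in T(x)$ and $\mu\ge1$ such that*
$$\mu x\in D,\qquad y-\mu x\in N_D(\mu x),\qquad\text{and either }\mu=1\text{ or }\|x\|=r.$$

*Proof.* Let $B$ be the closed ball with centre $0$ and radius $r$. Put $Q=P_B\circ P_D$, and let $C$ be the closed convex hull of $T(B)$. Then $T\circ Q$ maps $C$ into $C$.

In case (a), $C$ is bounded and $T\circ Q$ is $\alpha$-condensing. Indeed, the non-expansive mapping $Q$ does not increase $\alpha$, and $T$ preserves relative compactness. In case (b), $C$ is compact, $T\circ Q$ is upper semicontinuous, and its values are values of $T$.

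In both cases Theorem 3 gives $y\in T(Qy)$. Put $x=Qy$ and $\mu=\max\{1,\|P_D(y)\|/r\}$. Then $\mu x=P_D(y)$, and Proposition 1 completes the proof. $\square$

**REMARK.** Let $f=I-T$. If $\mu=1$ for some $r$, then $x\in D$ and the element $x-y$ of $f(x)$ lies in $-N_D(x)$, so $x$ solves the variational inequality. Otherwise the points obtained for $r>0$ form an exceptional family in the sense of [9, Definition 5]. This proves [9, Theorem 13].

The same argument, with $Q=P_D$ and $C$ the closed convex hull of $T(D)$, proves [9, Theorems 6 and 7], whose hypotheses make $T(D)$ bounded.

**DEFINITION 2.** *An exceptional family for $f$ with respect to a closed convex cone $K$ is a family $\{x_r\}_{r>0}\subset K$, with $\|x_r\|\to\infty$ as $r\to\infty$, such that*
$$\nu_rx_r\in-f(x_r)-N_K(x_r)\quad\text{for some }\nu_r>0.$$

By (1), this is the notion used in the proof of [9, Theorem 15].

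**THEOREM 5.** [Transitivity Principle] *Let $K$ be a closed convex cone, let $f=I-T$ with $T:H\to H$ $\alpha$-condensing, and let $g:H\to H$. Assume that for some $\rho>0$,*
$$\langle g(y),x-y\rangle\ge0\implies\langle f(x),x-y\rangle\ge0$$
*whenever $x,y\in K$ and $\|x\|>\max\{\rho,\|y\|\}$. If $NCP(g,K)$ has a solution, then $f$ has no exceptional family with respect to $K$, and $NCP(f,K)$ has a solution.*

*Proof.* Let $z$ solve $NCP(g,K)$ and fix $r>\max\{\rho,\|z\|\}$. For $x\in K$ with $\|x\|\ge r$ we have $\langle f(x),x-z\rangle\ge0$ and $\langle x,x-z\rangle>0$. By Lemma 2,
$$\nu x\notin-f(x)-N_K(x)\quad\text{for all }\nu>0.\tag{2}$$
This excludes exceptional families.

Now take $x$ and $\mu$ from Theorem 4 with $D=K$. Then $x\in K$ and
$$(\mu-1)x=-f(x)-(T(x)-\mu x)\in-f(x)-N_K(x).$$
If $\mu>1$, then $\|x\|=r$, contradicting (2). Hence $\mu=1$, and $x$ solves $NCP(f,K)$. $\square$

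## 5. LOCAL PROJECTED DYNAMICAL SYSTEMS AND STABILITY

Let $\bar S^\sigma$ be the weak closure of the unit sphere $S$. We need only that it contains $S$ and lies in the closed unit ball. We set $\sup\emptyset=-\infty$.

**THEOREM 6.** [Dupuis' Lemma in Hilbert space] *Let $x\in D$ and $v\in H$. The limit*
$$\Pi_D(x,v)=\lim_{\delta\to0^+}\frac{P_D(x+\delta v)-x}{\delta}$$
*exists in norm, and $v-\Pi_D(x,v)\in N_D(x)$. Put*
$$m=\sup\{\langle v,n\rangle\mid n\in\bar S^\sigma\cap N_D(x)\}.$$

1. *If $m\le0$, then $\Pi_D(x,v)=v$.*
2. *If $m>0$, then the supremum is attained at exactly one point $n^*$, and $\Pi_D(x,v)=v-\langle v,n^*\rangle n^*$.*

*Proof.* For $\delta>0$ define $n_\delta$ by $P_D(x+\delta v)=x+\delta(v-n_\delta)$. Proposition 1 says that
$$\langle n_\delta,y-x\rangle\le\delta\langle n_\delta,v-n_\delta\rangle\quad\text{for all }y\in D.\tag{3}$$

Let $0<\delta<\varepsilon$. The point $y=x+\delta(v-n_\varepsilon)$ lies between $x$ and $P_D(x+\varepsilon v)$, hence in $D$. For this point, (3) reads $\langle n_\delta,n_\delta-n_\varepsilon\rangle\le0$, or equivalently
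$$\|n_\delta-n_\varepsilon\|^2\le\|n_\varepsilon\|^2-\|n_\delta\|^2.$$
Thus $\|n_\delta\|^2$ decreases to a limit as $\delta\to0^+$, and the same inequality shows that $(n_\delta)$ is Cauchy. Call its limit $\zeta$. Then $\Pi_D(x,v)=v-\zeta$.

Letting $\delta\to0^+$ in (3) gives $\zeta\in N_D(x)$. Taking $y=x$ in (3) gives $\langle n_\delta,v-n_\delta\rangle\ge0$. Also $\langle n,v-n_\delta\rangle\le0$ for every $n\in N_D(x)$, because $x+\delta(v-n_\delta)\in D$. In the limit,
$$\|\zeta\|^2\le\langle v,\zeta\rangle,\qquad\langle v,n\rangle\le\langle\zeta,n\rangle\quad\text{for all }n\in N_D(x).\tag{4}$$

If $\zeta=0$, then $\Pi_D(x,v)=v$, and $m\le0$ by (4). If $\zeta\ne0$, put $n^*=\zeta/\|\zeta\|\in S\cap N_D(x)$. For every $n\in N_D(x)$ with $\|n\|\le1$,
$$\langle v,n\rangle\le\langle\zeta,n\rangle\le\|\zeta\|\le\langle v,n^*\rangle,$$
and the middle inequality is strict unless $n=n^*$. Hence $m=\|\zeta\|>0$, the only maximizer is $n^*$, and $\zeta=\langle v,n^*\rangle n^*$. $\square$

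**REMARK.** This contains all five cases of [9, Theorem 19]. At an interior point $N_D(x)=\{0\}$, so $\Pi_D(x,v)=v$, which is case (1) there. Our assertion 2 is case (3). Our assertion 1 covers cases (2), (4) and (5), and shows that the element left undetermined in case (5) is zero.

Given any mapping $f:D\to H$, consider the projected equation and the associated inclusion:
$$\dot x=\Pi_D(x,-f(x)),\tag{5}$$
$$\dot x\in-f(x)-N_D(x).\tag{6}$$

**COROLLARY 7.** *Every solution of (5) solves (6). The stationary points of (5), those of (6), and the solutions of $VI(f,D)$ coincide.*

*Proof.* By Theorem 6, $\Pi_D(z,-f(z))\in-f(z)-N_D(z)$ for $z\in D$. This proves the first assertion, and shows that a stationary point of (5) satisfies $-f(z)\in N_D(z)$. Conversely, that condition gives $P_D(z-\delta f(z))=z$ for all $\delta>0$, so $\Pi_D(z,-f(z))=0$. The same condition defines both the stationary points of (6) and the solutions of $VI(f,D)$. $\square$

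**DEFINITION 3.** *A function $x:[0,\infty[\,\to D$ is a viable solution of (6) if it is locally absolutely continuous and satisfies (6) almost everywhere. It is a weak viable solution if, at every $t$, its difference quotients converge weakly to an element $\dot x(t)$ satisfying (6).*

**THEOREM 8.** [Stability] *Let $z$ solve $VI(f,D)$. Assume that $f$ is pseudo-monotone, or that $f$ is quasi-monotone and $z$ is strict. Let $x(\cdot)$ be a viable or a weak viable solution of (6), and put $V(t)=\frac12\|x(t)-z\|^2$.*

*Then $V'(t)$ exists and is non-positive, almost everywhere for a viable solution and everywhere for a weak viable one. Moreover, $\|x(t)-z\|$ is non-increasing. Thus $z$ is a monotone attractor in the sense of [9], with no restriction on the initial point.*

*Proof.* Under either assumption, $\langle f(y),y-z\rangle\ge0$ for all $y\in D$.

Fix a time $t$ at which the quotients $d_h=(x(t+h)-x(t))/h$ converge weakly to an element $\dot x(t)$ satisfying (6). Expanding the square gives
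$$\frac{V(t+h)-V(t)}{h}=\langle d_h,x(t)-z\rangle+\frac h2\|d_h\|^2.$$
Weakly convergent sequences are bounded, by the Banach–Steinhaus theorem, so the last term tends to zero along every sequence $h\to0$. By Lemma 2,
$$V'(t)=\langle\dot x(t),x(t)-z\rangle\le0.$$

For a weak viable solution this holds at every $t$, and the mean value theorem shows that $V$ is non-increasing. For a viable solution it holds almost everywhere. In that case $V$ is locally absolutely continuous, being a locally Lipschitz function of $x(t)$, and integration gives the same conclusion. $\square$

This proves [9, Theorems 22, 23, 25 and 26]. The computation of $V'(t)$ with $z=0$ uses only weak differentiability at $t$, so it also proves [9, Theorem 24].

## 6. COMMENTS

**The simplification.** It lies in Theorem 6, where the existence of the derivative and its representation both come from (3). Nothing from the usual derivation is assumed. On the contrary, (4) gives $\langle v-\zeta,\zeta\rangle=0$ and $\zeta=P_{N_D(x)}(v)$, so Moreau's splitting of $v$ is a by-product.

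The Cauchy estimate itself is an old device, familiar for projections onto nested convex sets and for Yosida approximations [3], [5]. Our contribution is to make it carry the whole of Dupuis' lemma.

**What is not improved.** The passage from Lemma 2 to $V'\le0$ is the standard Lyapunov argument, found in [13] and [9]. We have not shortened it. For (II) we only supply the weak chain rule and observe that, for the inclusion (6), part (I) is not needed. As in [9], the existence of trajectories is a separate matter; for Lipschitz $f$ it is established in [4].

**The existence theorems.** We claim no new method in Section 4. Retraction onto a ball goes back to Schaefer [16], and placing the projection before $T$ is the idea of Robinson's normal map [14]. Exceptional families are treated without Leray–Schauder theory in [2] and [11].

The order of composition does repair a step in [9]. The proofs of Theorems 7 and 13 there assert that $P_D$ maps compact contractible sets to contractible sets. This is false: the arc $\{(\cos s,\sin s,s)\mid0\le s\le2\pi\}$ projects onto a circle in the horizontal plane. In Theorem 4 the values of $T\circ Q$ are values of $T$, so no such assertion is needed.
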